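# Fair and Pareto Optimal Delivery on Unweighted Trees in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide delivery orders, placed on the vertices of a tree, among agents who start from a common hub. Hosseini and Schierreich showed that on an unweighted tree with $k$ internal vertices, a minimax share (MMS) and non-wasteful allocation can be found in $2^{O(k^3\log k)}$ time, up to polynomial factors. We reduce this to $2^k$ and strengthen non-wastefulness to Pareto optimality. For unweighted trees with $3$-path vertex cover number $\vartheta$, we obtain the same guarantee in $2^{O(\vartheta)}$ time. Under the Satisfiability Hypothesis, neither exponent can be lowered to a smaller power of the parameter. For positive integer weights, we achieve $k^{O(k)}$ time when the edges at the leaves have weights bounded by a constant, whatever the other weights are.

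## 1 Introduction

A dispatcher who assigns deliveries to couriers has two aims: nobody should get an unreasonably long tour, and nobody should drive a distance that could be saved at no cost to the others. When the road network is a tree, Hosseini, Narang, and Wąs [11] captured these aims by the *minimax share* (MMS) and by *Pareto optimality* (PO), and showed that meeting them is computationally hard.

Hosseini and Schierreich [12] asked which networks make the problem tractable. They replaced PO by the weaker requirement of *non-wastefulness* and gave a fixed-parameter algorithm for the number $k$ of junctions (internal vertices) combined with the number of distinct edge weights [12, Theorem 5]. On unweighted trees it takes $O^*(2^{O(k^3\log k)})$ time, where $O^*$ hides a fixed polynomial in the input length. They deduced tractability for the $3$-path vertex cover number $\vartheta$ [12, Theorem 11], and proved hardness when the $4$-path vertex cover number is one. They named the passage to PO as a direction for further work.

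### 1.1 Our Contribution

We call an allocation *optimal* if it has the least total cost among all MMS allocations. Optimal allocations are MMS, PO, and non-wasteful. All our algorithms are deterministic and return an optimal allocation. Edge weights are positive integers.

**Few Junctions.** Unweighted instances can be solved in $O^*(2^k)$ time (Theorem 1). Under the Satisfiability Hypothesis, $O^*(2^{O(k^{1-\varepsilon})})$ time is impossible for every $\varepsilon>0$ (Theorem 2).

**Small 3-Path Vertex Cover.** Unweighted instances can be solved in $O^*(2^{O(\vartheta)})$ time (Theorem 3), and the same lower bound applies. The main step removes all but $O(\vartheta)$ agents using only $2^{O(\vartheta)}$ guesses.

**Weighted Instances.** Suppose the leaf edges have $\psi$ distinct weights, all at most $\Delta\ge2$, and the other weights are arbitrary. We then obtain time $O^*((k\Delta)^{O(\psi^4k\log\Delta)})$ (Theorem 4). For fixed $\psi$ and $\Delta\le 2^{k^{o(1)}}$, the exponent is $k^{1+o(1)}$. In comparison, the weighted algorithm of [12] solves integer programs with more than $k^\psi$ variables. As a consequence, tractability on unweighted trees extends from $\vartheta$ to the deletion distance to components of any bounded size (Corollary 1). For unrestricted $\Delta$ we claim no speed-up, but we show that PO remains attainable and that only leaf weights need to be counted in the parameter (Proposition 1).

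### 1.2 Related Work

The algorithm of [11] finds MMS and PO allocations on unweighted trees in polynomial time for every fixed number of agents. Computing the MMS value is also known as min-max rooted subtree cover. Chen and Marx [4] proved it fixed-parameter tractable in the largest tour length, and Becker and Paul [1] gave an approximation scheme. Weighted stars correspond to bin packing, which Koana and Kumabe [16] recently proved fixed-parameter tractable in the number of item sizes, even with binary multiplicities. Proposition 1 applies the generalization by Jansen, Ohnesorge, and Schumacher [13], whose running time is doubly exponential in the dimension.

Several of our tools are classical. Cancelling cycles of shared customers is due to Dror and Trudeau [7], and the "nice allocations" of [12] correspond to cycles with two agents. Our dynamic program combines ideas of Held and Karp [10] and of Dreyfus and Wagner [6] with fast subset convolution [2]. Section 6 uses the counting argument of Eisenbrand and Shmonin [8]. It also groups equal items into blocks of a common size, a standard device in high-multiplicity scheduling (see, e.g., [14]).

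## 2 Preliminaries

**Graph Theory.** The *topology* is a tree $G$ rooted at the *hub* $h$, with positive integer edge weights written in binary. It is *unweighted* if all weights are $1$. A *leaf* is a vertex other than $h$ without children, and a *leaf edge* joins a leaf to its parent. The other $k$ vertices are *internal*. Let $\vartheta_\ell$ be the least number of vertices whose deletion leaves components with at most $\ell$ vertices each. The $3$-path vertex cover number is $\vartheta=\vartheta_2$.

**Distribution of Delivery Orders.** The $m\ge1$ vertices other than $h$ are *orders*. An *allocation* partitions them into $n$ possibly empty bundles, one per agent. We may assume $n\le m$. The *route* of a vertex set $A$ is the union of the paths from $h$ to the vertices of $A$, and $\rho(A)$ is its weight. A bundle $A$ of orders costs $\rho(A)$.

**Fairness and Efficiency.** An allocation is *MMS* if it minimizes the largest cost of a bundle. It is *PO* if no allocation makes some agent better off and none worse off. It is *non-wasteful* if the owner of each order also owns a leaf in the subtree of that order. An optimal allocation is PO, because a Pareto improvement would be an MMS allocation of smaller total cost. PO implies non-wastefulness [12, Proposition 2].

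It suffices to allocate the leaves, since each internal order can then be given, at no cost, to the owner of a leaf below it.

## 3 Basic Observations

We first describe both parameters in a common language. Call a vertex $v\neq h$ *light* if its subtree has at most $\ell$ vertices. An *$\ell$-branch* consists of the subtree of a light vertex whose parent is not light, together with the edge to that parent. The parent is the *base* of the branch. Every leaf lies in exactly one $\ell$-branch.

**Lemma 1.** *The $\ell$-branches have at most $\min\{k,(\ell+1)\vartheta_\ell+1\}$ distinct bases.*

*Proof.* Bases are internal. Let $C$ be a deletion set of size $\vartheta_\ell$, and let $u\notin C\cup\{h\}$ be a base. The subtree of $u$ has more than $\ell$ vertices, so it meets $C$. Hence the component of $G-C$ containing $u$ contains the parent of a vertex of $C$. There are at most $\vartheta_\ell$ such components, each with at most $\ell$ vertices. ∎

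A *parcel instance* consists of a rooted tree with positive integer weights, $n$ agents, and a set of *parcels*. Each parcel has a positive integer *size* and lies at a vertex. The $s$ vertices carrying parcels are *stops*. The *load* of a set of parcels is its total size, and its cost is its load plus the weight of the route of its stops. Parcels with the same stop and size are interchangeable.

For $\ell\le2$, an $\ell$-branch is a path with one leaf. Replace each branch by a parcel at its base whose size is the weight of the branch. This preserves the cost of every set of leaves, and gives two reductions.

- **(R1)** With $\ell=1$, we have $s\le k$, and the sizes are the weights of the leaf edges.
- **(R2)** With $\ell=2$, we have $s\le3\vartheta+1$. If $G$ is unweighted, all sizes are $1$ or $2$.

A *$q$-solution* partitions the parcels into $n$ bundles of cost at most $q$. It is *cheapest* if it minimizes the total cost or, equivalently, the total route weight. By binary search on $q$, it suffices to find a cheapest $q$-solution or report that there is no $q$-solution. From now on $q$ is fixed and is at most the total weight of $G$. We assume that every single parcel costs at most $q$, since otherwise there is no $q$-solution.

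Suppose the parcels are partitioned into nonempty *piles*, each lying at one stop. Let $x_{iP}$ be the load that agent $i$ takes from pile $P$. A cheapest $q$-solution is *concentrated* if it maximizes $\sum_{i,P}x_{iP}^2$ among all cheapest $q$-solutions. For an integer $w\ge1$, the bipartite graph $H_w$ joins $i$ to $P$ if some subset of the parcels that $i$ takes from $P$ has load exactly $w$.

**Lemma 2.** *In a concentrated solution, every $H_w$ is a forest.*

*Proof.* Let $i_1,P_1,i_2,\dots,i_t,P_t,i_1$ be a cycle. Let each $i_a$ hand load $w$ from $P_a$ to $i_{a+1}$, with indices taken cyclically. No agent's load changes and no route grows, so the result is a cheapest $q$-solution. The same holds if instead each $i_{a+1}$ hands load $w$ from $P_a$ to $i_a$. The two operations change the same $2t$ entries of $x$ by $\pm w$, with opposite signs. Their effects on $\sum x_{iP}^2$ add up to $4tw^2>0$, so one of them increases this sum, a contradiction. ∎

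We often use the following count. In a bipartite forest between agents and at most $r\ge1$ other nodes, any $a$ agents are incident with fewer than $r+a$ edges. In particular, fewer than $r$ agents have degree at least two.

## 4 Small Number of Junctions

The *incidence graph* of a solution joins each agent to the piles from which it takes a parcel. The solution is *acyclic* if this graph is a forest. There can be $r^{\Omega(r)}$ such forests on $r$ piles, but we do not have to enumerate them.

**Lemma 3.** *Consider parcel instances with $r$ piles and at most two distinct sizes. There is an algorithm that returns a $q$-solution or fails. If an acyclic $q$-solution of total cost $t^*$ exists, it returns a $q$-solution of total cost at most $t^*$. It runs in $O^*(4^r)$ time, and in $O^*(2^r)$ time if all weights and sizes are at most $2$.*

*Proof.* We identify piles with their locations when measuring distances, and add an empty dummy pile $\bot$ at $h$. Let
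$$\delta(u,v)=\tfrac12\bigl(\operatorname{dist}(u,v)+\operatorname{dist}(v,h)-\operatorname{dist}(u,h)\bigr).$$
This is the weight of the part of the $h$–$v$ path outside the $h$–$u$ path. The *length* of a sequence $u_1,\dots,u_a$ of piles is $\sum_{b=1}^a\delta(u_{b-1},u_b)$, where $u_0=\bot$. It equals half the length of the closed walk $h,u_1,\dots,u_a,h$.

The $b$-th term is at least $\rho(\{u_1,\dots,u_b\})-\rho(\{u_1,\dots,u_{b-1}\})$. So the length of a sequence is at least the weight of its route. If equality holds, we call the sequence *tight*, and then all its prefixes are tight.

Every set of piles has a tight ordering that ends with any prescribed member $v$. To see this, traverse the route depth first, and at each proper ancestor of $v$ enter the child towards $v$ last. List $v$ at its last visit and every other pile at its first visit. The traversal uses each edge twice, and shortcutting does not lengthen it.

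*States.* A *portion* of a pile $v$ is a vector $p$ counting parcels of each size, with $p\le b_v$, where $b_v$ describes the whole pile. Its load is $|p|$. There are polynomially many portions. For a set $X$ of non-dummy piles, we use two kinds of states.

- $A(X;v,p,j)$, where $v\notin X$, asserts that the piles of $X$ and a portion $p$ of $v$ can be partitioned into $j$ *finished* bundles, each of cost at most $q$.
- $B(X;u,c,j)$ asserts that the piles of $X$ can be partitioned into $j$ finished bundles and one *open* bundle. The open bundle comes with a sequence that contains all its piles and ends in $u$ (the empty sequence ends in $\bot$). Its load plus the length of this sequence is $c$.

A state is derived with a *value*, which is an upper bound on the total cost of its finished bundles. We keep only states with $j\le n$ and $c\le q$.

*Rules.* The initial states are $B(\emptyset;\bot,0,0)$ and all $A(\emptyset;v,0,0)$, with value $0$. Suppose we have $B(X;u,c,j)$ with value $t$ and $A(Y;v,p,j')$ with value $t'$, where $X\cap Y=\emptyset$ and $v\notin X$.

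- **Extend.** If $v\ne\bot$, the open bundle takes the rest of $v$. We derive, with value $t+t'$,
$$B\bigl(X\cup Y\cup\{v\};\,v,\;c+\delta(u,v)+|b_v-p|,\;j+j'\bigr).$$
- **Finish.** The open bundle takes a portion $p'\le b_v-p$ such that $c'=c+\delta(u,v)+|p'|\le q$, and becomes finished. We derive, with value $t+t'+c'$,
$$A\bigl(X\cup Y;\,v,\;p+p',\;j+j'+1\bigr).$$

We return the solution behind a state $A(X;\bot,0,j)$ of least value in which $X$ contains all $r$ piles.

*Correctness.* Both rules preserve the meaning of the states. So any output is a $q$-solution whose total cost is at most its value.

Conversely, take an acyclic $q$-solution and discard its empty bundles. Join $\bot$ to one agent in each component of the incidence graph, and root the resulting tree at $\bot$. For a pile $v$, let $Y_v$ be the set of piles strictly below $v$, let $j_v$ be the number of agents below $v$, and let $p_v$ be the portion of $v$ taken by its children. We show bottom-up that $A(Y_v;v,p_v,j_v)$ is derivable with value equal to the total cost of these $j_v$ agents.

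Start from $A(\emptyset;v,0,0)$ and treat the children $i$ of $v$ one at a time. Order the piles adjacent to $i$ tightly, with $v$ last. From each child pile $u$, agent $i$ takes exactly $b_u-p_u$. Starting from $B(\emptyset;\bot,0,0)$, apply Extend with the states of the child piles in this order. Then apply Finish with the current state of $v$ and the portion that $i$ takes from $v$. By tightness, $c'$ is exactly the cost of $i$. This completes the induction.

*Running time.* The *rank* of a state is $|X|+j$. The rank of a conclusion is one more than the sum of the ranks of its premises, so we can generate states by increasing rank.

If weights and sizes are at most $2$, all numbers are polynomially bounded, and we make the value part of the state. Fix a rule, the sizes $|X|$ and $|Y|$, and all data other than the two sets. There are polynomially many such choices. For each, the obtainable sets $X\cup Y$ form the support of the subset convolution $(f*g)(Z)=\sum_{X\subseteq Z}f(X)g(Z\setminus X)$ of two known $0/1$ functions. All its entries can be computed in $O^*(2^r)$ time [2]. A derivation has at most $r+n$ steps, so backtracking takes $O^*(2^r)$ time as well.

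In general, we store only the least value of each state. We keep $B(X;u,c,j)$ only if $c=\rho(C)+\lambda$ for some $C\subseteq X$ and the load $\lambda$ of some set of parcels. The derivation above meets this condition, since prefixes of tight sequences are tight. There are polynomially many loads, so the number of pairs of premises is $O^*(\sum_{X\cap Y=\emptyset}2^{|X|})=O^*(4^r)$. ∎

Our first main result follows.

**Theorem 1.** *Let $s\le k$ be the number of vertices with a leaf child. An optimal allocation can be found in $O^*(2^s)$ time if the instance is unweighted, and in $O^*(4^s)$ time if all leaf edges have the same weight.*

*Proof.* Apply (R1) and form one pile per stop. All parcels have the same size $w$, so the incidence graph is $H_w$. By Lemma 2, if a $q$-solution exists, then some cheapest one is acyclic. Lemma 3 therefore finds a cheapest $q$-solution. ∎

Choosing one leaf edge at each stop gives a matching. So $s$ is also at most the number of leaves and at most the vertex cover number.

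For the lower bound we use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [18]: for no $\varepsilon>0$ can CNF-SAT on inputs of length $L$ be solved in $O(2^{L^{1-\varepsilon}})$ time. See [17] for its role after the announced refutations of the Exponential Time Hypothesis. The construction is that of [12, Theorem 10] with padding, and SH is used as in [14].

**Theorem 2.** *Assuming SH, for no $\varepsilon>0$ can an MMS allocation be found in time $O^*(2^{O(k^{1-\varepsilon})})$ or $O^*(2^{O(\vartheta^{1-\varepsilon})})$, even on unweighted trees of depth at most two.*

*Proof.* A formula of length $L$ can be turned into a 3-CNF formula with $O(L)$ clauses. The reduction of Chen, Jansen, and Zhang [3] turns the latter into the question whether $r=O(L)$ items, with polynomially bounded positive integer sizes $p_1,\dots,p_r$, fit into $n\le r$ bins of capacity $B$. We may assume $B\le\sum_ip_i\le nB$.

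For each item $i$, give the hub a child that has $p_i-1$ leaf children. Attach $nB-\sum_ip_i$ further leaves to the hub. The tree has $nB$ edges, and $\vartheta\le k\le r+1$.

A packing, filled up with the further leaves, gives an allocation in which every cost is $B$. Conversely, if all costs are at most $B$, then each edge lies on exactly one route. So each item gadget belongs to a single agent, and we obtain a packing. An algorithm as in the statement would thus decide satisfiability in $2^{O(L^{1-\varepsilon})}$ time, contradicting SH. ∎

## 5 Small 3-Path Vertex Cover

Reduction (R2) produces parcels of size $1$, called *units*, and of size $2$, called *doubles*. Lemma 2 no longer makes the incidence graph a forest, because many agents may fill a last gap with a unit collected on their way. We show that almost all of these agents can be served greedily.

**Theorem 3.** *On unweighted instances, an optimal allocation can be found in $O^*(2^{O(\vartheta)})$ time. On weighted instances in which every leaf edge has weight $1$ or $2$, one can be found in $O^*(2^{O(k)})$ time.*

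*Proof.* By (R2) and (R1), it suffices to find a cheapest $q$-solution in $O^*(2^{O(s)})$ time when all parcels are units or doubles. The algorithm outputs only valid $q$-solutions, so we assume in the analysis that one exists.

Form one pile per stop. An edge $iv$ of the incidence graph is *passing* if agent $i$ has load exactly $1$ at $v$ and also has a parcel at a proper descendant of $v$. All other edges are *essential*.

**Claim 1.** *In a concentrated solution, the passing edges form a forest, and so do the essential edges.*

*Proof.* The passing edges belong to $H_1$. Suppose $i_1,v_1,i_2,\dots,i_t,v_t,i_1$ is a cycle of essential edges. Every edge of load at least $2$ belongs to $H_2$, so some edge of the cycle has load $1$. Label the cycle so that this edge is $i_1v_1$.

Let each $i_a$ hand load $\min\{2,x_{i_av_a}\}$ from $v_a$ to $i_{a+1}$. Every agent receives load at most $2$, at a stop that it already visits. So no route grows, and an agent that hands over load $2$ is not worse off.

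Suppose $i_a$ hands over load $1$. Since $i_av_a$ is essential, this agent has no parcel strictly below $v_a$. In particular, $v_{a-1}$ is outside the subtree of $v_a$, and so $v_a\neq h$. The route of $i_a$ thus loses the edge above $v_a$, and its cost changes by at most $2-1-1=0$. This case occurs for $a=1$. We obtain a $q$-solution of smaller total route weight, a contradiction. ◀

Let $c_v=q-\operatorname{dist}(h,v)$. The *greedy bundle at $v$* is formed from the parcels not yet removed. It first takes as many doubles at $v$ as fit within load $c_v$. It then takes units on the $h$–$v$ path, deepest first, until its load is $c_v$ or no such unit is left.

A greedy bundle that does not empty $v$ takes load at least $c_v/2$ from $v$. Indeed, if a double remains at $v$, then $c_v\ge2$ and the bundle has $\lfloor c_v/2\rfloor$ doubles. If a unit remains at $v$, the bundle takes load $c_v$ from $v$.

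For a vector $g$ of nonnegative integers indexed by the stops, the procedure $\mathrm{Peel}(g)$ processes the stops in a fixed order, descendants before ancestors. At $v$, it computes the number $\gamma_v$ of successive greedy bundles needed to empty $v$. It removes the first $\gamma_v-g_v$ of them and gives each to a new agent. It aborts if $g_v>\gamma_v$ or if it runs out of agents.

**Claim 2.** *For some $g$ with $\sum_vg_v\le3s$, the bundles removed by $\mathrm{Peel}(g)$ extend to a cheapest $q$-solution with at most $s-1$ further nonempty bundles.*

*Proof.* Call a bundle *simple* if its stops lie on one path from $h$ and all its doubles lie at its deepest stop. An agent with at most one essential edge has a simple bundle, since every stop of the agent with none of its stops below gives an essential edge, and so does every stop where it has a double. Take a concentrated solution, and let $F$ be the set of agents whose bundles are not simple. Claim 1 gives $|F|\le s-1$.

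We process the stops in order, modifying the solution and *retiring* agents, while $F$ stays fixed. We maintain a cheapest $q$-solution with two properties:

1. The retired agents hold exactly the bundles removed so far.
2. Every other agent outside $F$ has a simple bundle with no parcel at a processed stop.

Let $v$ be the current stop, and suppose a non-retired agent $i\notin F$ has a parcel at $v$. By property 2, $v$ is the deepest stop of its bundle $B$, and the load of $B$ is at most $c_v$. Let $K$ be the greedy bundle at $v$. It has at least as many doubles as $B$, so we may assume that it contains those of $B$.

Then $B\setminus K$ consists of units. By the greedy rule, each of them lies on the path from $h$ to every parcel of $K$. If $B\setminus K\ne\emptyset$, then $K$ has load $c_v$, so the load of $K\setminus B$ is at least that of $B\setminus K$. We can therefore assign the units of $B\setminus K$ to the parcels of $K\setminus B$ so that a parcel of size $w$ gets at most $w$ units.

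Give $K$ to agent $i$, and compensate the owner of each parcel of $K\setminus B$ with the units assigned to that parcel. No route grows, no other agent's load grows, and $i$ has cost at most $q$. The other agents receive only units of $B$ lying on their old routes, so property 2 is preserved. Retire $i$ and remove $K$.

Repeat this until all parcels left at $v$ belong to $F$, and let $W_v$ be their load. Later steps do not touch them, because $v$ is not on the path from $h$ to any later stop. Let $g_v$ be the number of further greedy bundles that would now be needed to empty $v$. With this choice, $\mathrm{Peel}(g)$ removes exactly the bundles of the retired agents. At the end, all remaining parcels belong to $F$.

By the observation on greedy bundles, $g_v\le1+2W_v/c_v$. The total load of an agent is at most $c_v$ for each of its stops $v$. So each agent of $F$ contributes at most $1$ to $\sum_vW_v/c_v$, and $\sum_vg_v\le s+2|F|\le3s$. ◀

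The algorithm tries all $\binom{4s}{s}$ vectors $g$ with sum at most $3s$. If $\mathrm{Peel}(g)$ removes $a$ bundles, it considers the remaining parcels with $n'=\min\{s-1,n-a\}$ agents. For the vector of Claim 2, any cheapest $q$-solution of this residual instance completes the removed bundles to a cheapest $q$-solution.

By Claim 1, a concentrated solution of the residual instance has fewer than $s+n'\le2s$ passing edges. We guess their number $f_v$ at every stop $v$, for which there are at most $\binom{3s}{s}$ choices. At $v$, we make $f_v$ units into singleton piles and put the other parcels, if any, into one pile. There are now at most $3s$ piles.

For the right guess, we may take the singleton piles to be the units of the passing edges. These edges become pendant, and the essential edges form a forest. The concentrated solution is therefore acyclic, and Lemma 3 finds a cheapest residual solution. We return the cheapest solution found over all guesses. Since $\binom{4s}{s}\binom{3s}{s}\le64^s$, the running time is $O^*(64^s\cdot4^{3s})=O^*(2^{12s})$. ∎

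## 6 Weighted Instances

With larger parcels, an agent may gain by leaving its main path to collect a parcel that fits its remaining capacity. We show that few heavily loaded agents make long detours, and deduce that some cheapest solution has a short description.

**Theorem 4.** *Suppose the leaf edges have at most $\psi$ distinct weights, all at most $\Delta\ge2$. The other edges may have arbitrary positive integer weights. An optimal allocation can be found in $O^*\bigl((k\Delta)^{O(\psi^4k\log\Delta)}\bigr)$ time.*

*Proof.* Apply (R1). Let the sizes belong to a set of $\psi\le\Delta$ integers, and let $D\le\Delta^\psi$ be their least common multiple. A *type* $\tau=(v,w)$ consists of a stop and a size, and $b_\tau$ is the number of parcels of that type. A *block* consists of $D/w$ parcels of one type $(v,w)$, so its load is $D$. Put
$$L_j=\psi D(3\psi)^j\quad(0\le j\le2\psi),\qquad M=L_{2\psi}.$$
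Note that $\log M=O(\psi\log\Delta)$.

A *template* $t$ consists of a vector $a_t$, giving a number of parcels between $0$ and $2M$ for each type, and a set $Z_t$ of types. It describes the bundles made of $a_t$ and some blocks with types in $Z_t$. Its *width* is $|\operatorname{supp}a_t|+|Z_t|$. Let $\rho_t$ be the route weight of the stops occurring in $\operatorname{supp}a_t\cup Z_t$, and let $|a_t|$ be the load of $a_t$. The *capacity* of $t$ is
$$\kappa_t=\lfloor(q-\rho_t-|a_t|)/D\rfloor.$$
We allow only templates of positive width and nonnegative capacity.

For a family of templates, consider the following program in nonnegative integer variables $y_t$ and $z_{t\tau}$, where $\tau\in Z_t$:
$$
\begin{aligned}
\text{minimize}\quad&\sum_t\rho_ty_t\\
\text{subject to}\quad&\sum_ty_t\le n,\\
&\sum_{\tau\in Z_t}z_{t\tau}\le\kappa_ty_t&&\text{for every }t,\\
&\sum_ta_t(\tau)\,y_t+\frac Dw\sum_{t:\,\tau\in Z_t}z_{t\tau}=b_\tau&&\text{for every }\tau=(v,w).
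\end{aligned}\tag{1}
$$
Given a feasible point, create $y_t$ bundles containing $a_t$, and spread the blocks counted by the $z_{t\tau}$ over them, at most $\kappa_t$ per bundle. This gives a $q$-solution whose total route weight is at most the objective value. We show that, if a $q$-solution exists, then some family of small total width attains the least total route weight.

Use the nonempty types as piles and fix a concentrated solution. Split each bundle into as many blocks as possible, and call the remaining parcels *loose*. Call an agent *exceptional* if it has parcels of the same size at two stops, or blocks of two types. By Lemma 2, applied to $H_w$ restricted to the types of size $w$ and to $H_D$, there are fewer than $2\psi s$ such agents.

Every other agent has at most $\psi$ types, loose load less than $\psi D$, and blocks of at most one type. Call such an agent *large* if its blocks have total load at least $M$, and *small* otherwise. A small agent has load less than $2M$. The *main stop* of a large agent is the stop of its blocks.

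Cut the route of a large agent at its own stops and at the branching vertices of the route. This gives at most $2\psi-1$ *segments*. A segment is a *detour* if it is not on the path from $h$ to the main stop.

**Claim 3.** *Fewer than $6\psi s$ large agents have a detour of weight at least $M$.*

*Proof.* For each such agent, choose $j\in\{1,\dots,2\psi\}$ such that none of its segments has weight in $[L_{j-1},L_j)$. Choose a lowest detour of weight at least $L_j$, and let $u$ be its lower end. The agent's parcels in the subtree of $u$ form its *cluster*.

The main stop is outside this subtree. So the cluster is loose, and all segments below $u$ are detours of weight less than $L_{j-1}$. The load of the cluster plus the weight of the route below $u$ is therefore at most
$$\psi D+2\psi L_{j-1}\le L_j.\tag{2}$$

Fix $j$ and form a bipartite multigraph. Its left nodes are the stops. Its right nodes are copies of the stops and of the branching vertices of the route of all stops. There are fewer than $3s$ nodes in total. Each agent that chose $j$ is an edge from its main stop on the left to its vertex $u$ on the right.

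Suppose there is a cycle, possibly of length two. Call its agents *givers* and *takers* alternately, so that each node of the cycle meets one of each. At a right node, the giver hands its cluster to the taker. At a left node, the taker hands $L_j/D$ blocks to the giver, which is possible because the taker is large.

A taker already visits $u$. By (2), the cluster costs it at most $L_j$, and it sheds load $L_j$. A giver receives load $L_j$ at its own main stop. Its route loses the part below $u$ as well as the chosen detour, which weighs at least $L_j$. So no cost increases. Moreover, at each right node the giver loses strictly more route weight than the taker gains. This contradicts the choice of a cheapest solution.

Each of the $2\psi$ multigraphs is thus a forest and has fewer than $3s$ edges. ◀

Declare the agents of Claim 3 exceptional too. There are now fewer than $8\psi s$ exceptional agents.

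**Claim 4.** *For some family of total width $O(\psi^3s\log\Delta)$, the optimum of (1) is the least total route weight of a $q$-solution.*

*Proof.* Give each agent with a nonempty bundle a template. For a small agent, $a_t$ is its whole bundle and $Z_t=\emptyset$. For any other agent, $a_t$ counts its loose parcels and $Z_t$ contains the types of its blocks. This gives a feasible point of (1) with the required value.

By the forests $H_w$, the exceptional agents have at most $\psi(s+8\psi s)$ incidences with types. Their templates thus have total width $O(\psi^2s)$.

Call the templates of the other agents *ordinary*. Each has width at most $\psi+1$. If an ordinary template has $Z_t=\{\tau\}$ with $\tau=(v,w)$, define its *deficit* as
$$d_t=\lfloor(q-\operatorname{dist}(h,v))/D\rfloor-\kappa_t.$$
Its detours weigh less than $2\psi M$ in total and $|a_t|<\psi D$, so $0\le d_t\le4\psi M$. Its *signature* is $(1,a_t,\mathbf e_\tau,d_t\mathbf e_\tau)$, where $\mathbf e_\tau$ is the unit vector of $\tau$. If $Z_t=\emptyset$, the signature is $(1,a_t,0,0)$. Signatures are nonnegative integer vectors of dimension $\nu=3\psi s+1$ with coordinate sum at most $\Gamma=8\psi M$.

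We may replace the multiset of ordinary templates by any multiset of ordinary templates with the same signature sum. This preserves the number of agents and the sum of the vectors $a_t$. For every $\tau$, it also preserves the total capacity of the ordinary templates with $Z_t=\{\tau\}$. So the blocks can be redistributed, and (1) stays feasible. Among these multisets, choose one of least objective value and, subject to that, with the least number $N$ of distinct templates.

Suppose two different subsets of these $N$ templates have the same signature sum. After removing their intersection, both are nonempty, by the first coordinate. Take the subset with the larger sum of $\rho_t$, breaking a tie arbitrarily. Repeatedly replace one copy of each of its members by one copy of each member of the other subset, until some multiplicity reaches zero. This decreases $N$ without increasing the objective, a contradiction.

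All $2^N$ subset sums are therefore distinct, and
$$2^N\le\binom{\Gamma N+\nu}{\nu}\le\bigl(e(\Gamma N/\nu+1)\bigr)^\nu.$$
Hence $N=O(\nu\log\Gamma)=O(\psi^2s\log\Delta)$. Multiplying by the width bound $\psi+1$ proves the claim. ◀

A family as in Claim 4 can be written with $O(\psi^3s\log\Delta)$ symbols from an alphabet of size $O(\psi sM)$. So there are $(s\Delta)^{O(\psi^4s\log\Delta)}$ candidates. For each, program (1) has $V=O(\psi^3s\log\Delta)$ variables, and Kannan's algorithm [15] solves it in $O^*(V^{O(V)})$ time. We return the best solution found. ∎

The same program handles branches with several leaves, which may be shared between agents. Deleting one vertex to obtain stars of unbounded size already allows hard instances [12, Theorem 10]. The next result shows that components of any bounded size are tractable.

**Corollary 1.** *There is a computable function $f$ such that, for every $\ell$, an optimal allocation of an unweighted instance can be found in $O^*\bigl((\vartheta_\ell+2)^{f(\ell)(\vartheta_\ell+1)}\bigr)$ time.*

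*Proof.* To *cut* an $\ell$-branch, partition its leaves into groups. Replace each group by a parcel at the base, whose size is the number of branch edges on the route of the group. All sizes lie in $\{1,\dots,\ell\}$, and Lemma 1 gives $s\le(\ell+1)\vartheta_\ell+1$.

For any choice of cuts, a $q$-solution gives an allocation in which no agent pays more. Conversely, every allocation of the leaves is represented with the same costs by the cuts that group leaves by their owners.

The number of ways to choose the shape of a branch and a cut of it is bounded in terms of $\ell$. Add to (1) one variable for each base, shape, and cut, counting the branches treated in that way. For each base and shape, require these variables to sum to the number of such branches. Each $b_\tau$ becomes a linear function of the new variables. So does the total size of all parcels, which we add to the objective.

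The candidate families of templates do not depend on the cuts. Take an allocation of least total cost among those with all costs at most $q$, and apply Claim 4 to its cuts. This shows that some candidate attains that total cost. For fixed $\ell$, the total width and the number of variables are $O(s)$, and the bound follows. ∎

Finally, we drop the bound on the leaf weights. We use the following special case of [13, Theorem 1]. Suppose we are given $\mu$ rational polytopes in a common space, each with a cost per point. We seek a multiset of points of these polytopes, each integral in its first $d$ coordinates, subject to linear constraints on their number and their sum. A multiset of least cost can be found in $O^*(2^{\mu\log(\mu+1)2^{O(d)}})$ time.

**Proposition 1.** *If the leaf edges have at most $\psi$ distinct weights, an optimal allocation can be found in $O^*\bigl(2^{(2k)^{O(\psi)}}\bigr)$ time.*

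*Proof.* Apply (R1) and use types as piles. By Lemma 2, in a concentrated solution fewer than $\psi s$ agents have more than $\psi$ stops. Guess their sets of stops, in at most $2^{\psi s^2}$ ways, and add all sets of at most $\psi$ stops. This gives $\mu\le\psi s+(s+1)^\psi$ sets.

For each such set $R$ with $\rho(R)\le q$, assign the cost $\rho(R)$ to the polytope of all $(x,u)\ge0$ satisfying
$$x_w=\sum_vu_{vw},\qquad u_{vw}=0\ \text{ for }v\notin R,\qquad\sum_wwx_w\le q-\rho(R).$$
Only the $\psi$ coordinates $x_w$ must be integral. We ask for at most $n$ points whose coordinates $u_{vw}$ sum to $b_{(v,w)}$ for every type. For the right guess, the concentrated solution gives such points, at a cost equal to its total route weight.

Conversely, for each size $w$, the values $u_{vw}$ of the chosen points solve a transportation problem with integer supplies and demands. A maximum flow computation makes them integral without enlarging their support. This gives a $q$-solution whose total route weight is at most the cost of the points. The running time follows with $d=\psi$. ∎

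With (R2) in place of (R1), the proofs of Theorem 4 and Proposition 1 also apply to the parameter $\vartheta$. If the edges of the $2$-branches have $\psi$ distinct weights, all at most $\Delta$, then $k$, $\psi$, and $\Delta$ are replaced by $3\vartheta+1$, $\psi+\psi^2$, and $2\Delta$.

## 7 Concluding Remarks

On unweighted trees, MMS and Pareto optimality can be achieved together in time single-exponential in the number of junctions or in the $3$-path vertex cover number. Theorem 2 does not exclude a base smaller than $2$, or a slightly sublinear exponent. By its proof, such an improvement of Theorem 1 would carry over to bin packing with unary sizes, measured in the number of items. Two questions about weights remain open. Is $O^*(2^{O(k)})$ time possible for every constant bound on the leaf weights? And for a fixed number of distinct but unbounded leaf weights, can the exponent be made nearly linear in $k$? For the latter, integer cone methods [9, 13, 16] are the natural starting point. General background on these questions can be found in [5].
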